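# Optimal first-order methods are self-regularized

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit regularization is usually established one algorithm at a time. We show that in Hilbert spaces it follows from speed alone. If a fixed-step first-order method with $N$ steps guarantees the error $\varepsilon L\|w_0-w^*\|^2$ on all $L$-smooth convex functions, then its output lies within $(2N+4)\sqrt\varepsilon\,\|w_0-w^*\|$ of every minimizer $w^*$. The leading constant is sharp. We prove an analogous inequality for stochastic subgradient methods and extend both to comparators that are not minimizers. Consequently, every fixed-step method with the optimal order of convergence is an approximate regularized empirical risk minimizer. It inherits the corresponding learning rates, including the minimax optimal ones. For smooth objectives, no slower order of convergence forces such norm control.

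## 1. Introduction

Given a data set $D$, a convex loss and a reproducing kernel Hilbert space (RKHS) $H$, regularized empirical risk minimization (RERM) returns
$$g_{D,\lambda}=\operatorname*{argmin}_{f\in H}\ \lambda\|f\|^2+\mathcal R_D(f).$$
Its statistical theory rests on the fact that the objective controls the norm [19]. In practice one often omits the penalty, runs a first-order method on the empirical risk $\mathcal R_D$, and stops early.

Schölpple, Liu and Steinwart [18] showed that such a procedure attains the rates of RERM if it is *self-regularized*. Roughly, its norm must be comparable to the smallest norm that achieves the same empirical risk. They verified this for gradient descent, mirror descent and the proximal point algorithm, each time through Fejér monotonicity. This leaves open which algorithms have the property, and why. Momentum methods need not be Fejér monotone, and Nesterov's method is even exponentially unstable [1].

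We give an answer that does not use the update rule. Consider any method that combines past gradients linearly with prescribed coefficients, and suppose we know only its worst-case guarantee on smooth convex functions $F$. We prove the implication
$$F(w_N)-F(w^*)\le\varepsilon L\|w_0-w^*\|^2\ \text{ for all }F
\quad\Longrightarrow\quad
\|w_N-w^*\|\le(2N+4)\sqrt\varepsilon\,\|w_0-w^*\|\ \text{ for all }F. \tag{1}$$
The coefficients may have any size and sign, and the intermediate iterates may be arbitrarily far away. At the optimal order $\varepsilon\asymp N^{-2}$, the factor on the right is a constant.

Our results fall into two groups.

First, we prove (1) and a counterpart for stochastic subgradient methods (Theorem 2). We then show that every method of optimal order is comparable to RERM in both norm and empirical risk, even if the risk has no minimizer (Theorem 3). In the smooth case, $N^{-2}$ is exactly the threshold for norm control (Theorem 4).

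Second, we derive an oracle inequality and learning rates for all these methods at once (Theorems 7 and 8). The rates are those of [18]. They now hold for accelerated methods, for multi-pass stochastic methods and for nonsmooth losses, with an explicit, deterministic stopping time.

Section 2 fixes notation. Section 3 states the results on self-regularization and relates them to earlier work. Section 4 contains the statistical analysis, and Section 5 the proofs.

## 2. Preliminaries

**Fixed-step methods.** An *$N$-step method*, $N\ge1$, is an array of real numbers $(h_{kj})_{0\le j<k\le N}$. Started at a point $w_0$ of a real Hilbert space with scale $\eta>0$, it computes
$$w_k=w_0-\eta\sum_{j<k}h_{kj}\,\hat g_j,\qquad k=1,\dots,N,$$
and outputs $w_N$. Here $\hat g_j$ is the answer of an oracle at $w_j$. This form includes momentum, step size schedules, averaging and scheduled restarts. We consider two settings.

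* **(Sm)** The objective $F$ is convex with $L$-Lipschitz gradient, $\hat g_j=\nabla F(w_j)$, and $\eta=1/L$.
* **(Lip)** The objective $F$ is convex and $G$-Lipschitz, and $\eta=R/G$ for some $R>0$. An integer $K\ge1$ is fixed. At step $j$ the oracle forms $K$ vectors, which may depend on its earlier draws. Their mean lies in $\partial F(w_j)$, and their mean squared norm is at most $G^2$. It returns one of them uniformly at random.

In (Lip), $K=1$ gives exact subgradients, while $K=n$ covers sampling with replacement from $n$ data points.

**Interpolation.** Put $t=1$ in (Sm), normalized to $L=1$, and $t=0$ in (Lip). For points $w_a$ with $g_a\in\partial F(w_a)$, let
$$y_a=w_a-tg_a,\qquad \varphi_a=F(w_a)-\tfrac t2\|g_a\|^2 .$$
Then
$$\varphi_b\ge\varphi_a+\langle g_a,y_b-y_a\rangle\qquad\text{for all }a,b. \tag{2}$$
Conversely, finitely many triples $(y_a,g_a,\varphi_a)$ satisfying (2) arise from such a function [21]. For $t=0$ take $\max_a(\varphi_a+\langle g_a,\cdot-y_a\rangle)$, and for $t=1$ take its Moreau envelope.

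**Risks.** In Section 4, $H$ is a separable RKHS on $X$ whose kernel is measurable and bounded by $1$. The loss $\ell:X\times Y\times\mathbb R\to[0,\infty)$ is measurable and convex in its last argument. We write $\mathcal R_P(f)=\mathbb E_P\,\ell(x,y,f(x))$, and $\mathcal R_D$ for the empirical risk of $D\sim P^n$. We assume $\mathcal R_P(0)<\infty$. The Bayes risk is $\mathcal R_P^*$, and
$$\mathcal R^*_{P,H}=\inf_{f\in H}\mathcal R_P(f),\qquad A(\lambda)=\inf_{f\in H}\bigl(\lambda\|f\|^2+\mathcal R_P(f)\bigr)-\mathcal R^*_{P,H}.$$

## 3. Self-regularization from speed: Results and examples

**Definition 1.** An $N$-step method has *guarantee* $\varepsilon$ if, for every Hilbert space, every admissible objective and oracle, and every minimizer $w^*$,
$$\text{(Sm)}\quad F(w_N)-F(w^*)\le\varepsilon L\|w_0-w^*\|^2,$$
$$\text{(Lip)}\quad \mathbb EF(w_N)-F(w^*)\le\varepsilon GR\quad\text{whenever }\|w_0-w^*\|\le R.$$
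For $\kappa\ge1$, it is *$\kappa$-optimal* if it has guarantee $\kappa(N+2)^{-2}$ in (Sm), respectively $\kappa(N+1)^{-1/2}$ in (Lip).

These orders are the best possible [14]. In (Sm) they are attained by Nesterov's method [15, 3] and the optimized gradient method [6, 11]. In (Lip), examples are stochastic gradient descent with averaging [14], its last iterate under linearly decaying step sizes [4], and its schedule-free variant with momentum [5].

**Theorem 2 (Norm control).** *Let an $N$-step method have guarantee $\varepsilon$, and let $w^*$ minimize $F$.*

*a) In (Sm), $\ \|w_N-w^*\|\le(2N+4)\sqrt\varepsilon\,\|w_0-w^*\|$.*

*b) In (Lip), $\ (\mathbb E\|w_N-w^*\|^2)^{1/2}\le6\sqrt{N+1}\,\varepsilon R$ whenever $\|w_0-w^*\|\le R$.*

In nonparametric learning, empirical risk minimizers typically have a very large norm or do not exist. Definition 1 then appears to say nothing. The next theorem shows that it still controls the output.

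**Theorem 3 (Optimal methods are self-regularized).** *Run a $\kappa$-optimal method from $w_0=0$ on any admissible $F$, which need not have a minimizer. Let $u_\lambda$ minimize $F+\lambda\|\cdot\|^2$.*

*a) In (Sm), with $\lambda=L/(N+2)^2$,*
$$\|w_N\|\le20\sqrt\kappa\,\|u_\lambda\|,\qquad F(w_N)\le F(u_\lambda)+120\,\kappa\lambda\|u_\lambda\|^2 .$$

*b) In (Lip), with $\lambda=G/(R\sqrt{N+1})$ and $r=\max\{R,\|u_\lambda\|\}$,*
$$(\mathbb E\|w_N\|^2)^{1/2}\le41\,\kappa r,\qquad \mathbb EF(w_N)\le F(u_\lambda)+180\,\kappa\lambda r^2 .$$

Theorem 3 gives self-regularization in the form that the statistical analysis in [18] uses: the output is an approximate RERM solution whose accuracy is a multiple of the penalty. The formulation in [18, Definition 1], with comparators of exactly equal risk, cannot hold for all optimal methods. Such a method may overshoot and return a nonzero point with the same risk as $0$; see Section 5.3.

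The dependence on speed cannot be weakened.

**Theorem 4 (Sharpness).** *Consider (Sm) and a sequence $\varepsilon_N\ge2/(N+1)^2$.*

*a) If $N^2\varepsilon_N\to\infty$, there are $N$-step methods with guarantees $\varepsilon_N$ that, on one fixed one-dimensional problem with $w_0\neq w^*$, satisfy*
$$|w_N-w^*|\ge(2-o(1))\,N\sqrt{\varepsilon_N}\,|w_0-w^*| .$$

*b) The following statements are equivalent.*

1. *$\sup_NN^2\varepsilon_N<\infty$.*
2. *For every sequence of $N$-step methods with guarantees $\varepsilon_N$, there is a $C$ such that $\|w_N-w^*\|\le C\|w_0-w^*\|$ for all $N$ and all problems.*
3. *For every such sequence, $F(w_N)\to\inf F$ for every smooth convex $F$ that is bounded below.*

For example, a method can have the $1/N$ guarantee of gradient descent and still produce unbounded objective values on a least squares problem whose infimum is not attained. With the guarantee $O(N^{-2})$ this is impossible.

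Norm control also implies speed. Let $\tau_k=\sum_{j<k}h_{kj}$, which is the displacement of $w_k$ on a linear objective of unit slope when $\eta=1$.

**Proposition 5.** *In (Sm), suppose that $\|w_N-w^*\|\le C\|w_0-w^*\|$ for all problems and all minimizers, and that $\tau:=\tau_N=\max_k\tau_k>0$. Then*
$$\min_{k\le N}F\bigl(w_k-\nabla F(w_k)/L\bigr)-F(w^*)\le C^2\,\frac{\tau+1}{\tau^2}\,L\|w_0-w^*\|^2 .$$

Thus, if $\tau\asymp N^2$, norm control gives the optimal order at the best iterate.

Theorem 3 also yields an implicit bias on separable data.

**Corollary 6.** *Let $z_1,\dots,z_n$ have norm at most $1$ and margin $\gamma_0=\max_{\|w\|=1}\min_i\langle w,z_i\rangle>0$. Run any sequence of $\kappa$-optimal (Sm) methods from $0$, with $L=1$, on $F(w)=\frac1n\sum_i\log(1+e^{-\langle w,z_i\rangle})$. Then*
$$\liminf_{N\to\infty}\ \min_i\frac{\langle w_N,z_i\rangle}{\|w_N\|}\ge\frac{\gamma_0}{20\sqrt\kappa}.$$

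We now compare these results with earlier work. On quadratic objectives a fixed-step method is described by a polynomial $q$ of degree at most $N$. Schur's classical inequality
$$\max_{[0,1]}|q|\le(2N+1)\max_{s\in[0,1]}\sqrt s\,|q(s)|$$
is then the analogue of (1). Polynomial inequalities of this kind underlie the theory of semi-iterative regularization [7, Chapter 6]. They are unavailable for general convex objectives, and to our knowledge (1) is new there.

For individual methods, bounds on the iterates can often be read off a Lyapunov function or a basic inequality, as in [17, 18, 22]. Closest in spirit to our work is that of Grimmer and Wang [9], who show that a guarantee on the objective entails a primal-dual guarantee. Grimmer, Jo and Park [8] study fixed-step methods that are exactly minimax optimal.

Our proof starts from the dual certificates of performance estimation [6, 20, 21]. A certificate may couple early iterates with late ones, so it need not provide a Lyapunov function. We eliminate the late iterates by an operation known as censoring for Markov chains [13], which is related to the factorization of noncausal multipliers in control theory [23]. The new step is to show that the censored certificates bound the increments of a path that ends at the output.

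## 4. Statistical analysis: Oracle inequalities

Fix $\lambda>0$ and a $\kappa$-optimal $N$-step method. Let $f_{D,N}$ be its output on $F=\mathcal R_D$, started at $0$, in one of the following situations.

* **(Sm)** The derivative of the loss is $L_\ell$-Lipschitz, $N+2\ge\sqrt{L_\ell/\lambda}$, and $\eta=1/(\lambda(N+2)^2)$. We put $b=0$.
* **(Lip)** The loss is $G$-Lipschitz and $\eta=1/(\lambda\sqrt{N+1})$. The oracle uses the right derivative of the loss, either on the whole sample ($K=1$) or at one randomly drawn data point ($K=n$). We put $b=G^2/(\lambda(N+1))$.

The parameter $\lambda$ only sets the scale of the steps. No penalty or projection is used. Expectations below are taken over $D$ and the draws of the oracle.

The first result needs no capacity assumption and no clipping. It applies, for example, to the logistic, hinge and pinball losses.

**Theorem 7.** *If the loss is $G$-Lipschitz, then in both situations*
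$$\mathbb E\,\mathcal R_P(f_{D,N})-\mathcal R^*_{P,H}\le C\kappa^2\Bigl(A(\lambda)+\frac{G^2}{\lambda n}+b\Bigr),$$
*where $C$ is a universal constant.*

In particular, every sequence of $\kappa$-optimal methods is consistent if $\mathcal R^*_{P,H}=\mathcal R^*_P$, $\lambda\to0$, $\lambda n\to\infty$ and $b\to0$.

For fast rates we use the assumptions of [18, Theorem 9]. Write $\bar f$ for $f$ clipped to $[-M,M]$.

**Assumption (R).** There are $q\ge1$, $\vartheta\in[0,1]$, $\beta,\zeta\in(0,1]$, $\gamma\in(0,1)$, $M>0$ and $B\ge1$ such that the following hold.

1. The loss is locally Lipschitz, uniformly in $(x,y)$, and does not increase under clipping. Moreover, $\ell(x,y,s)\le B(1+|s|^q)$, and $\ell(x,y,s)\le B$ for $|s|\le M$.
2. There is a Bayes function $f^*:X\to[-M,M]$ such that $\mathbb E_P(\ell\circ\bar f-\ell\circ f^*)^2\le B^2(\mathcal R_P(\bar f)-\mathcal R_P^*)^\vartheta$ for all measurable $f$.
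3. The space $H$ is dense in $L_q(P_X)$, and $A(\lambda)\le B\lambda^\beta$ for $\lambda\le1$.
4. The dyadic entropy numbers satisfy $\mathbb E_D\,e_i(\mathrm{id}:H\to L_2(D_X))\le Bi^{-1/(2\gamma)}$ for all $i,n\ge1$.
5. We have $\|f\|_{L_\infty(P_X)}\le B\|f\|_{L_q(P_X)}^{1-\zeta}\|f\|^\zeta$ on $H$. If $\zeta<1$, then also $\mathcal R_P(f)\ge B^{-1}\|f\|^q_{L_q(P_X)}-B$ for all bounded measurable $f$.

**Theorem 8.** *Under Assumption (R), let*
$$\alpha=\min\Bigl\{\frac{2\beta}{\beta(2-\zeta q)+\zeta q},\ \frac{\beta}{\beta(2-\gamma-\vartheta+\gamma\vartheta)+\gamma}\Bigr\},\qquad\lambda=n^{-\alpha/\beta}.$$
*In (Lip), assume also $N\ge n^{\alpha+\alpha/\beta}$. Then every $\kappa$-optimal method satisfies*
$$\mathbb E\,\mathcal R_P(\bar f_{D,N})-\mathcal R_P^*\le C\kappa^2n^{-\alpha},$$
*where $C$ does not depend on $n$, $N$ or the method.*

The exponent is that of [18, Theorem 9]. For least squares with bounded labels it equals the minimax exponent $\beta/(\beta+\gamma)$ whenever $\zeta(1-\beta)\le\gamma$; see the discussion there. In (Sm), about $n^{\alpha/(2\beta)}$ gradient evaluations suffice. The following table compares the scope of Theorem 8 with earlier analyses.

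| Article | Methods | Losses |
|---|---|---|
| [2] | spectral filters | least squares |
| [16] | Nesterov's method, $\nu$-method | least squares |
| [10, 12] | (sub)gradient descent | convex |
| [18] | gradient and mirror descent, proximal points | smooth convex |
| Theorem 8 | all optimal fixed-step methods | smooth convex; Lipschitz convex, also with sampling |

Our theorems do not cover Banach spaces, and plain gradient descent is not optimal in (Sm). For these cases, [18] remains the relevant result. The restriction to fixed steps cannot simply be dropped. An adaptive method can run Nesterov's method, then probe a distant point and return it whenever its gradient vanishes.

## 5. Proofs

In Sections 5.1–5.3 we rescale so that $L=1$ in (Sm) and $G=R=1$ in (Lip). Hence $\eta=1$. In (Sm) we put $K=1$.

### 5.1 Proofs for Section 3: Certificates and their truncations

Let $\mathcal T$ be the tree of words over $\{1,\dots,K\}$ of length at most $N$. The length $|a|$ of a word is its *depth*. Let $p\in\mathbb R^{\mathcal T}$ be the uniform distribution on the leaves, which are the nodes of depth $N$.

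All runs of the method against a given oracle are described by the starting point $d$ and the vectors $\hat g_{a,1},\dots,\hat g_{a,K}$ formed at each node $a$. We write
$$g_a=\frac1K\sum_i\hat g_{a,i},\qquad\xi_{a,i}=\hat g_{a,i}-g_a,\qquad\nu_a=\frac1K\sum_i\|\xi_{a,i}\|^2 .$$
For $a=(i_0,\dots,i_{k-1})$, with $a|j$ denoting its prefix of length $j$, put
$$y_a=d-\sum_{j<k}h_{kj}\,\hat g_{a|j,\,i_j}-tg_a. \tag{3}$$
Formula (3) makes sense for arbitrary vectors, whether or not they come from a convex function.

Real matrices indexed by $\mathcal T$ act on families of vectors in the obvious way, and $\langle g,y\rangle=\sum_a\langle g_a,y_a\rangle$. Inequalities between real vectors or matrices are meant entrywise.

**Lemma 9.** *Suppose the method has a guarantee strictly smaller than $\varepsilon$. Then there are $\Lambda\in\mathbb R^{\mathcal T\times\mathcal T}$, $\theta\ge0$ and $\mu\in[0,\infty)^{\mathcal T}$, with $\mu=0$ in (Sm), such that:*

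*a) $\Lambda$ has nonpositive off-diagonal entries and positive row sums. Its column sums $\sigma=\Lambda^\top\mathbf 1$ satisfy $\sigma\ge p$.*

*b) With $\bar\mu=\sum_a\mu_a$, we have $\theta+\bar\mu\le\varepsilon$. Moreover, $\Lambda^{-1}\mu$ is constant on the leaves.*

*c) For arbitrary vectors $d$ and $\hat g_{a,i}$,*
$$\langle g,\Lambda y\rangle+\frac t2\sum_ap_a\|g_a\|^2\le\theta\|d\|^2+\sum_a\mu_a\bigl(\|g_a\|^2+\nu_a\bigr). \tag{4}$$

*Proof.* Consider the cone of triples $(\Gamma,\varphi,s)$ with $\Gamma$ positive semidefinite, $\varphi\in[0,\infty)^{\mathcal T}$ and $s\ge0$. We read $\Gamma$ as the Gram matrix of $d$ and the $\hat g_{a,i}$. The following expressions are linear functionals on this cone:
$$\varphi_b-\varphi_a+\langle g_a,y_a-y_b\rangle\ \ (a\ne b),\qquad\langle g_a,y_a\rangle-\varphi_a,\qquad s-\|d\|^2,$$
$$\sum_ap_a\bigl(\varphi_a+\tfrac t2\|g_a\|^2\bigr)-\varepsilon s,\qquad\text{and, in (Lip) only,}\quad s-\|g_a\|^2-\nu_a .$$

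Suppose all of them are nonnegative at some point. Then (2) holds for the triples $(y_a,g_a,\varphi_a)$ together with $(0,0,0)$. The data therefore describe a run on a convex function with minimizer $0$ and minimum $0$.

If $s>0$, this run has expected error at least $\varepsilon s$. That contradicts the guarantee, where in (Lip) we take $G=R=\sqrt s$. Hence $s=0$ and $d=0$. All oracle vectors then vanish: in (Lip) by the last functional, and in (Sm) because the run starts at a minimizer. Finally, $0\le\varphi_a\le\langle g_a,y_a\rangle=0$. So the point is the origin.

The functionals thus map the compact convex base $\{\operatorname{tr}\Gamma+\sum_a\varphi_a+s=1\}$ to a set disjoint from the nonnegative orthant. By separation, some nonnegative combination of them is strictly negative on the base. By compactness we may make all weights positive.

The system is invariant under the automorphisms of the tree of depth $N+1$, where $\hat g_{a,i}$ is attached to the word $ai$. By averaging, we may assume that the weights are invariant too.

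Normalize the weights so that, in the order displayed, they are $c_{ab}$, $c_a$, $\theta$, $1$ and $\mu_a$. Put $\Lambda_{ab}=-c_{ab}$ for $a\ne b$, and $\Lambda_{aa}=c_a+\sum_{b\ne a}c_{ab}$. The combination is nonpositive on the cone. Its coefficient of $\varphi_a$ is $p_a-\sigma_a$, its coefficient of $s$ is $\theta+\bar\mu-\varepsilon$, and its $\Gamma$-part gives (4). The matrix $\Lambda$ is strictly diagonally dominant and hence invertible. The vector $\Lambda^{-1}\mu$ is invariant, so it is constant on the leaves. ∎

By a) and the Neumann series, every principal submatrix of $\Lambda$ has a nonnegative inverse. For $-1\le k\le N$ we can therefore define a matrix $E_k$ by
$$(E_kg)_a=g_a\quad(|a|\le k),\qquad(\Lambda^\top E_kg)_a=0\quad(|a|>k).$$
Thus $E_{-1}=0$ and $E_N=I$. The matrix $E_k$ replaces the gradients after step $k$ by fictitious ones, chosen so that the later iterates drop out of (4). Put
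$$Z_k=(E_k-E_{k-1})\Lambda^{-\top},\qquad r^k=\Lambda^\top E_k\Lambda^{-\top}r\quad\text{for a family }r.$$

**Lemma 10.** *We have $E_k\ge0$, $Z_k\ge0$ and $E_k\mathbf 1\le\mathbf 1$. If $r\in[0,\infty)^{\mathcal T}$, then $r^k\ge0$ and $\sum_ar^k_a\le\sum_ar_a$.*

*Proof.* Let $I$ be the set of nodes of depth at most $k$, and let $J$ be its complement. Then $(E_kg)_J=-(\Lambda_{JJ})^{-\top}(\Lambda_{IJ})^\top g_I$. Since $\Lambda_{IJ}\le0$, we get $E_k\ge0$.

Let $r\ge0$. We argue by downward induction, starting from $r^N=r$. Assume $r^k\ge0$, and put $z=Z_kr$. Then $z$ vanishes at depths below $k$, and
$$\Lambda^\top z=r^k-r^{k-1}.$$
On the set $J'$ of nodes of depth at least $k$ we have $r^{k-1}=0$. Hence $z_{J'}=(\Lambda_{J'J'})^{-\top}r^k_{J'}\ge0$. Outside $J'$ this gives $\Lambda^\top z\le0$, so $r^{k-1}\ge r^k\ge0$ there. Moreover,
$$\sum_a(r^k_a-r_a^{k-1})=(\Lambda\mathbf 1)^\top z\ge0.$$
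This proves the claims on $Z_k$ and $r^k$. Finally, $\mathbf 1=\Lambda^{-\top}\sigma$, so $\mathbf 1-E_k\mathbf 1=\sum_{j>k}Z_j\sigma\ge0$. ∎

Now fix an admissible objective $F$ and oracle, a point $u$, and $v\in\partial F(u)$. Let $w_a$ be the iterate at node $a$. We center the data by setting
$$d=w_0-(u-tv),\qquad y_a=w_a-tg_a-(u-tv),\qquad\varphi_a=F(w_a)-\tfrac t2\|g_a\|^2-F(u)+\tfrac t2\|v\|^2 .$$
Then (3) holds, and (2) gives
$$\langle g_a,y_a-y_b\rangle\ge\varphi_a-\varphi_b,\qquad\langle g_a,y_a\rangle\ge\varphi_a\ge\langle v,y_a\rangle. \tag{5}$$
Define
$$m_k=\sum_a\sigma^k_ay_a,\qquad\Pi=\theta\|d\|^2+2\bar\mu+\|v\|\max_k\|m_k\| .$$

Let $V_k$ be the space of vector-valued families $z$ such that $z$ vanishes at depths below $k$ and $\Lambda^\top z$ vanishes at depths above $k$. It contains the range of $E_k-E_{k-1}$. For $z\in V_k$, put
$$Q(z)=\sum_a\mu_a\|z_a\|^2+t\sum_{|a|=k}\langle(\Lambda^\top z)_a,z_a\rangle .$$

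**Lemma 11.** *Let $c=2$ in (Sm) and $c=4$ in (Lip). Then*
$$|\langle z,\Lambda y\rangle|\le c\sqrt{\Pi\,Q(z)}\qquad\text{for all }z\in V_k,\ 0\le k\le N. \tag{6}$$
*Moreover,*
$$\sum_ap_a\Bigl(\varphi_a-\langle v,y_a\rangle+\frac t2\|g_a\|^2\Bigr)\le\Pi. \tag{7}$$

*Proof.* Keep $d$ and $\xi$ fixed, and replace $g$ in (3) by an arbitrary family $g'$. This gives points $y(g')=y(0)-Tg'$, where
$$(Tg')_a=tg'_a+\sum_{j<|a|}h_{|a|j}\,g'_{a|j}.$$
By (4), the quadratic function
$$\Psi(g')=\theta\|d\|^2+\sum_a\mu_a\bigl(\|g'_a\|^2+\nu_a\bigr)-\langle g',\Lambda y(g')\rangle$$
is nonnegative everywhere.

*Step 1: $\Psi(E_kg)\le\Pi$ for $-1\le k\le N$.* The family $\Lambda^\top E_kg$ is supported at depths at most $k$, and there $y(E_kg)=y$. Hence
$$\langle E_kg,\Lambda y(E_kg)\rangle=\langle g,Wy\rangle,\qquad W=E_k^\top\Lambda .$$
The rows and columns of $W$ of depth above $k$ vanish. For distinct nodes $a,b$ of depth at most $k$,
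$$W_{ab}=\Lambda_{ab}+\sum_{|a'|>k}(E_k)_{a'a}\Lambda_{a'b}\le0.$$
Also $W\mathbf 1=E_k^\top\Lambda\mathbf 1\ge0$ and $W^\top\mathbf 1=\sigma^k\ge0$. Therefore (5) yields
$$\langle g,Wy\rangle=\sum_{a\ne b}|W_{ab}|\langle g_a,y_a-y_b\rangle+\sum_a(W\mathbf 1)_a\langle g_a,y_a\rangle\ \ge\ \sum_b\sigma_b^k\varphi_b\ \ge\ \langle v,m_k\rangle. \tag{8}$$
In (Lip) we have $\nu_a\le1$ and $\|g_a\|\le1$, so Lemma 10 gives $\|(E_kg)_a\|\le1$. In (Sm) we have $\mu=0$. In both cases $\Psi(E_kg)\le\Pi$ follows.

For $k=N$, (4) and the first inequality in (8) give
$$\frac t2\sum_ap_a\|g_a\|^2\le\Psi(g)\le\Pi-\sum_a\sigma_a\bigl(\varphi_a-\langle v,y_a\rangle\bigr).$$
The terms in parentheses are nonnegative and $\sigma\ge p$. This proves (7).

*Step 2: proof of (6).* Let $z\in V_k$. Then $Tz$ vanishes at depths below $k$ and equals $tz$ at depth $k$. Hence, for real $s$,
$$\Psi(g'+sz)=\Psi(g')+s\,\Psi'(g')+s^2Q(z),$$
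where
$$\Psi'(g')=2\sum_a\mu_a\langle g'_a,z_a\rangle-\langle z,\Lambda y(g')\rangle+\langle g',\Lambda Tz\rangle .$$
Since $\Psi\ge0$, we have $Q(z)\ge0$ and $|\Psi'(g')|\le2\sqrt{\Psi(g')Q(z)}$.

We apply this to $g^+=E_kg$ and $g^-=E_{k-1}g$. Put $\delta=g^+-g^-\in V_k$. Comparing supports gives
$$\langle z,\Lambda y(g^+)\rangle=\langle z,\Lambda y\rangle,\qquad\langle g^-,\Lambda Tz\rangle=0.$$
Together with $y(g^-)=y(g^+)+T\delta$, this yields
$$\Psi'(g^+)+\Psi'(g^-)=2\sum_a\mu_a\langle g_a^++g_a^-,z_a\rangle-2\langle z,\Lambda y\rangle+\bigl[\langle\delta,\Lambda Tz\rangle-\langle z,\Lambda T\delta\rangle\bigr].$$

The bracket vanishes. In (Lip), $t=0$, so $Tz$ and $T\delta$ vanish at depths at most $k$ and both terms are zero. In (Sm) there is one node per depth, so every element of $V_k$ has the form $(\psi_ax)_a$ with a fixed real vector $\psi$ and a vector $x$. The two terms are then equal.

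By Step 1,
$$|\langle z,\Lambda y\rangle|\le2\sqrt{\Pi\,Q(z)}+2\sum_a\mu_a\|z_a\|.$$
The last term is zero in (Sm). In (Lip) it is at most $2\sqrt{\bar\mu Q(z)}\le\sqrt{2\Pi Q(z)}$. ∎

### 5.2 Proofs for Section 3: Theorems 2 and 3

Both theorems are special cases of the following bound for arbitrary comparators.

**Proposition 12.** *Let the method have guarantee $\varepsilon$, let $u$ be any point, and let $v\in\partial F(u)$.*

*a) In (Sm), put $\rho=\|w_0-u+v\|+4(N+1)^2\|v\|$. Then*
$$\|w_N-u\|\le(2N+4)\sqrt\varepsilon\,\rho+\|v\|,\qquad F(w_N)-F(u)\le\varepsilon\rho^2+2(N+1)\sqrt\varepsilon\,\rho\|v\| .$$

*b) In (Lip), put $\rho=\sqrt2\max\{1,\|w_0-u\|\}+4\sqrt{N+1}\,\|v\|$. Then*
$$(\mathbb E\|w_N-u\|^2)^{1/2}\le4\sqrt{N+1}\,\varepsilon\rho,\qquad\mathbb EF(w_N)-F(u)\le\varepsilon\rho^2+4\sqrt{N+1}\,\varepsilon\rho\|v\| .$$

*Proof.* The bounds are continuous in $\varepsilon$, so we may assume that Lemma 9 applies. For any vector-valued family $r$ we have $\langle r^k,y\rangle=\sum_{j\le k}\langle Z_jr,\Lambda y\rangle$. By (6) and the Cauchy–Schwarz inequality,
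$$|\langle r^k,y\rangle|\le c\Bigl((N+1)\,\Pi\sum_{j=0}^NQ(Z_jr)\Bigr)^{1/2}. \tag{9}$$

*a)* We index the nodes by $0,\dots,N$. Let $r$ be a real vector with $0\le r\le\sigma$, and let $e$ be a unit vector. By Lemma 10, $0\le Z_jr\le\Lambda^{-\top}\sigma=\mathbf 1$. Hence
$$Q\bigl((Z_jr)e\bigr)=r^j_j\,(Z_jr)_j\le\|r\|_1 .$$
Applying (9) to $re$ and maximizing over $e$ gives
$$\Bigl\|\sum_ar^k_ay_a\Bigr\|\le2(N+1)\sqrt{\Pi\|r\|_1}. \tag{10}$$

The certificate depends only on the method. We may therefore first use (10) for the auxiliary problem $F=0$ with $\|d\|=1$, taking $r=\sigma$ and $k=N$. For this problem $y_a=d$ and $\Pi\le\varepsilon$. We obtain $\|\sigma\|_1\le4(N+1)^2\varepsilon$.

Return to the given problem. Now (10) with $r=\sigma$ yields $\|m_k\|\le4(N+1)^2\sqrt{\varepsilon\Pi}$. Thus
$$\Pi\le\varepsilon\|d\|^2+4(N+1)^2\|v\|\sqrt{\varepsilon\Pi},$$
which implies $\sqrt\Pi\le\sqrt\varepsilon\,\rho$.

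With $r=p$ and $k=N$, (10) gives $\|y_N\|\le2(N+1)\sqrt\Pi$. By (5) and (7), we have $\|g_N\|\le\sqrt{2\Pi}$ and $F(w_N)-F(u)\le\Pi+\|v\|\|y_N\|$. Since $w_N-u=y_N+g_N-v$, both claims follow.

*b)* Here $Q(z)=\sum_a\mu_a\|z_a\|^2$. The vectors $Z_j\sigma$ are nonnegative and sum to $\mathbf 1$. Hence $\sum_jQ((Z_j\sigma)e)\le\bar\mu\le\varepsilon$ for every unit vector $e$, and (9) gives $\|m_k\|\le4\sqrt{(N+1)\varepsilon\Pi}$. Therefore
$$\Pi\le2\varepsilon\max\{1,\|d\|^2\}+4\|v\|\sqrt{(N+1)\varepsilon\Pi},$$
and again $\sqrt\Pi\le\sqrt\varepsilon\,\rho$.

Next take $r_a=p_ay_a$, and put $s_a=p_a\|y_a\|^2$ and $S=\sum_as_a=\mathbb E\|w_N-u\|^2$. The matrices $Z_j$ are nonnegative and sum to $\Lambda^{-\top}$. The Cauchy–Schwarz inequality and $\Lambda^{-\top}p\le\mathbf 1$ thus give
$$\sum_j\|(Z_jr)_a\|^2\le\Bigl(\sum_b(\Lambda^{-\top})_{ab}\,p_b\|y_b\|\Bigr)^2\le(\Lambda^{-\top}s)_a .$$
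Since $\Lambda^{-1}\mu$ is constant on the leaves,
$$\sum_jQ(Z_jr)\le s^\top\Lambda^{-1}\mu=S\cdot p^\top\Lambda^{-1}\mu\le S\bar\mu .$$
Now (9) with $k=N$ gives $S\le4\sqrt{(N+1)\Pi S\varepsilon}$, so $\sqrt S\le4\sqrt{N+1}\,\varepsilon\rho$. Finally, (7) gives $\mathbb EF(w_N)-F(u)\le\Pi+\|v\|\sqrt S$. ∎

*Proof of Theorem 2.* Take $u=w^*$ and $v=0$ in Proposition 12, and note that $4\sqrt2\le6$. ∎

*Proof of Theorem 3.* Take $u=u_\lambda$ and $v=-2\lambda u\in\partial F(u)$. In both settings we may use $\varepsilon=\kappa\lambda$.

In (Sm), $\lambda=(N+2)^{-2}$, so $\rho=(1+2\lambda+8(N+1)^2\lambda)\|u\|\le9\|u\|$. Proposition 12 gives
$$\|w_N-u\|\le(18\sqrt\kappa+2\lambda)\|u\|,\qquad F(w_N)-F(u)\le(81\kappa+36\sqrt\kappa)\lambda\|u\|^2.$$

In (Lip), $\lambda=(N+1)^{-1/2}$, so $\rho\le(\sqrt2+8)r\le10r$. Proposition 12 gives
$$(\mathbb E\|w_N-u\|^2)^{1/2}\le40\kappa r,\qquad\mathbb EF(w_N)-F(u)\le(100+80)\kappa\lambda r^2.$$
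The claims follow since $\kappa\ge1$. ∎

### 5.3 Proofs for Section 3: Theorem 4, Proposition 5 and Corollary 6

We use Nesterov's method in the form of [3, Theorem 4.4]. With $m$ gradient evaluations it has guarantee $2/(m+1)^2$. If its first gradient step lands on a minimizer, it stays there.

*Proof of Theorem 4.* *a)* Put $m=\lceil N/(N^2\varepsilon_N)^{1/4}\rceil$ and $c=(\varepsilon_N-2/m^2)^{1/2}$ for large $N$. Then $m=o(N)$ and $c=(1-o(1))\sqrt{\varepsilon_N}$.

Let $w_m$ be the output of Nesterov's method, and write $g_k=\nabla F(w_k)$. Continue with $z_m=cg_0$ and
$$w_{k+1}=w_k-g_k-2z_k,\qquad z_{k+1}=z_k+g_{k+1},\qquad m\le k\le N-2.$$
Output $w_N=w_{N-1}-g_{N-1}$. This is an $N$-step method. In the notation of (2), for $m<k<N$,
$$\varphi_k-\varphi_{k-1}\le\langle g_k,y_k-y_{k-1}\rangle=-\langle g_k,2z_{k-1}+g_k\rangle=\|z_{k-1}\|^2-\|z_k\|^2 .$$
Hence $F(w_N)\le\varphi_{N-1}\le F(w_m)+c^2\|g_0\|^2$. As $\|g_0\|\le\|w_0-w^*\|$, the method has guarantee $\varepsilon_N$.

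Now take $F(w)=\max\{w,0\}^2/2$, $w_0=1$ and $w^*=0$. Then $g_0=1$, $w_m=0$, and all later gradients vanish. Thus $|w_N|=2c(N-m-1)$, as claimed.

*b)* Statement 1 implies 2 by Theorem 2. It implies 3 by Theorem 3. Indeed, $F(u_\lambda)+\lambda\|u_\lambda\|^2\to\inf F$ as $\lambda\to0$, and this forces $\lambda\|u_\lambda\|^2\to0$.

For the converse, let $N\ge2$, $m=\lfloor N/2\rfloor$ and $S\ge1$. Run $m$ steps of Nesterov's method to obtain $w'$. Then run another $m$ steps from $w''=w_0+S(w'-w_0)$. If $N$ is odd, one evaluation is left unused. By Theorem 2, $\|w'-w^*\|\le5\|w_0-w^*\|$, so $\|w''-w^*\|\le7S\|w_0-w^*\|$. The combined method therefore has guarantee $400S^2/N^2$.

On $F(w)=s(w-w^*)^2/2$, Nesterov's method multiplies $w_0-w^*$ by a polynomial $q(s)$ with $q(0)=1$ and $q(1)=0$. Choose $s\in(0,1)$ with $q(s)=1/2$. The combined method then multiplies $w_0-w^*$ by
$$q(s)\bigl(1+S(q(s)-1)\bigr)=(2-S)/4 .$$

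Suppose statement 1 fails. Choose an increasing sequence $N_j\ge2$ with $S_j:=N_j\sqrt{\varepsilon_{N_j}}/20\ge2^j$. Use the combined method for $N=N_j$, and Nesterov's method for all other $N$. Since $|2-S_j|/4\to\infty$, statement 2 fails.

Let $s_j$ be the corresponding curvatures, and define on $\ell_2$
$$F(w)=\tfrac12\sum_j\bigl(\sqrt{s_j}\,w^{(j)}-S_j^{-1/2}\bigr)^2 .$$
This function is convex and $1$-smooth, with infimum $0$. The methods act coordinatewise, so from $w_0=0$ we get
$$F(w_{N_j})\ge\frac{(S_j-2)^2}{32S_j}\to\infty.$$
Hence statement 3 fails. ∎

For $S=6$ the combined method has optimal order. On the quadratic above, started at $0$, it returns $2w^*$, and $F(2w^*)=F(0)$. This is the overshoot mentioned after Theorem 3.

*Proof of Proposition 5.* Use the notation of (2). Put $\Delta=\min_k\varphi_k-F(w^*)\ge0$ and $\delta=\sqrt{\Delta/(\tau+1)}$. Add one dimension, and consider the triples
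$$\tilde y_k=\bigl(y_k,(\tau_k+1)\delta\bigr),\qquad\tilde g_k=(g_k,-\delta),\qquad\tilde\varphi_k=\varphi_k-(\tau_k+1)\delta^2,$$
together with the triple $((w^*,0),0,F(w^*))$.

If $a$ is one of the indices $k$, the terms involving $\delta$ cancel in (2), so (2) remains true. If $a$ is the last triple, (2) reads $\tilde\varphi_k\ge F(w^*)$, which holds by the choice of $\delta$. Hence there is a $1$-smooth convex function with minimizer $(w^*,0)$ on which the method produces the iterates $(w_k,\tau_k\delta)$.

The assumption gives $\tau\delta\le C\|w_0-w^*\|$, that is, $\Delta\le C^2(\tau+1)\tau^{-2}\|w_0-w^*\|^2$. It remains to note that $F(y_k)\le\varphi_k$ by smoothness. ∎

*Proof of Corollary 6.* Let $\lambda=(N+2)^{-2}$. Comparing $u_\lambda$ with the maximum margin direction scaled to length $2\gamma_0^{-1}\log N$ gives
$$F(u_\lambda)+\lambda\|u_\lambda\|^2\le N^{-2}+\lambda(2\gamma_0^{-1}\log N)^2 .$$
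By Theorem 3, $\|w_N\|\le20\sqrt\kappa\,(2+o(1))\gamma_0^{-1}\log N$ and $F(w_N)\le N^{-2+o(1)}$. The second bound implies $\min_i\langle w_N,z_i\rangle\ge(2-o(1))\log N$. ∎

### 5.4 Proofs for Section 4

Since the kernel is bounded by $1$, $\mathcal R_D$ is $L_\ell$-smooth in (Sm), and $L_\ell\le L:=1/\eta$. In (Lip), $\mathcal R_D$ is $G$-Lipschitz, the oracle is admissible, and $R=G\eta$ satisfies $\lambda R^2=b$. For $f\in H$, define the RERM accuracy
$$\epsilon_D(f)=\lambda\|f\|^2+\mathcal R_D(f)-\lambda\|g_{D,\lambda}\|^2-\mathcal R_D(g_{D,\lambda})\ge0 .$$
In both situations, Theorem 3 gives
$$\mathbb E\bigl[\epsilon_D(f_{D,N})\mid D\bigr]\le2000\,\kappa^2\bigl(\lambda\|g_{D,\lambda}\|^2+b\bigr). \tag{11}$$
Following the scheme of [18], we apply an oracle inequality twice: first to $g_{D,\lambda}$, to bound the right side of (11), and then to $f_{D,N}$.

*Proof of Theorem 7.* Put $\Delta(f)=(\mathcal R_P-\mathcal R_D)(f)-(\mathcal R_P-\mathcal R_D)(0)$ and
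$$U_r=\sup_{\|f\|\le r}|\Delta(f)|,\qquad\Xi=\sup_{f\in H}\bigl(|\Delta(f)|-\tfrac\lambda2\|f\|^2\bigr).$$
Symmetrization and the contraction principle give $\mathbb EU_r\le4Gr/\sqrt n$. Changing one data point changes $U_r$ by at most $2Gr/n$. McDiarmid's inequality therefore yields $\mathbb EU_r^3\le C(Gr/\sqrt n)^3$.

With $r_j=2^jG/(\lambda\sqrt n)$, splitting $H$ into dyadic shells gives
$$\Xi\le U_{r_0}+\sum_{j\ge1}\bigl(U_{r_j}-\lambda r_j^2/8\bigr)_+\le U_{r_0}+\sum_{j\ge1}\frac{64\,U_{r_j}^3}{\lambda^2r_j^4}.$$
Hence $\mathbb E\,\Xi\le CG^2/(\lambda n)$.

For $f,f_0\in H$, the definitions of $\Xi$ and $\epsilon_D$ give
$$\mathcal R_P(f)+\tfrac\lambda2\|f\|^2\le\mathcal R_P(f_0)+\tfrac{3\lambda}2\|f_0\|^2+2\Xi+\epsilon_D(f).$$
Minimizing over $f_0$, we obtain
$$\tfrac\lambda2\|f\|^2+\mathcal R_P(f)-\mathcal R^*_{P,H}\le\tfrac32A(\lambda)+2\Xi+\epsilon_D(f).$$
For $f=g_{D,\lambda}$ this shows $\mathbb E\,\lambda\|g_{D,\lambda}\|^2\le3A(\lambda)+4\mathbb E\,\Xi$. Now take $f=f_{D,N}$ and use (11). ∎

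*Proof of Theorem 8.* We use [18, Corollary 18] with regularization exponent $2$. Under Assumption (R) and for $\lambda=n^{-\alpha/\beta}$, it provides a constant $C_0$ with the following property. For every measurable learning method $D\mapsto f_D\in H$, all $n\ge1$ and all $\tau\ge1$,
$$\lambda\|f_D\|^2+\mathcal R_P(\bar f_D)-\mathcal R_P^*\le C_0\tau n^{-\alpha}+3\epsilon_D(f_D)$$
holds with probability at least $1-3e^{-\tau}$. Integrating over $\tau$ gives
$$\mathbb E\bigl[\lambda\|f_D\|^2+\mathcal R_P(\bar f_D)-\mathcal R_P^*\bigr]\le3C_0n^{-\alpha}+3\,\mathbb E\,\epsilon_D(f_D). \tag{12}$$
For $f_D=g_{D,\lambda}$ we obtain $\mathbb E\,\lambda\|g_{D,\lambda}\|^2\le3C_0n^{-\alpha}$.

The oracle draws are independent of $D$, and for each fixed sequence of draws $D\mapsto f_{D,N}$ is a measurable learning method. Apply (12) to it, average over the draws, and insert (11). In (Sm) we have $b=0$. In (Lip), the condition on $N$ gives $b\le G^2n^{-\alpha}$. The claim follows. ∎

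## References

[1] A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.

[2] F. Bauer, S. Pereverzev and L. Rosasco. On regularization algorithms in learning theory. *J. Complexity* 23, 2007.

[3] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2, 2009.

[4] A. Defazio, A. Cutkosky, H. Mehta and K. Mishchenko. Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831.

[5] A. Defazio, X. Yang, H. Mehta, K. Mishchenko, A. Khaled and A. Cutkosky. The road less scheduled. *NeurIPS*, 2024.

[6] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.* 145, 2014.

[7] H. W. Engl, M. Hanke and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.

[8] B. Grimmer, S. Jo and C. Park. On minimax optimality and uniqueness of fixed-step first-order methods for smooth convex optimization. arXiv:2609.07671.

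[9] B. Grimmer and A. L. Wang. Implicit primal-dual guarantees in unconstrained first-order minimization. arXiv:2607.20875.

[10] T. Hu and Y. Lei. Early stopping for iterative regularization with general loss functions. *J. Mach. Learn. Res.* 23, 2022.

[11] D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Math. Program.* 159, 2016.

[12] J. Lin, L. Rosasco and D.-X. Zhou. Iterative regularization for learning with convex loss functions. *J. Mach. Learn. Res.* 17, 2016.

[13] C. D. Meyer. Stochastic complementation, uncoupling Markov chains, and the theory of nearly reducible systems. *SIAM Rev.* 31, 1989.

[14] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* 27, 1983.

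[16] N. Pagliana and L. Rosasco. Implicit regularization of accelerated methods in Hilbert spaces. *NeurIPS*, 2019.

[17] S. Paik, K. Zhou, M. Telgarsky and R. J. Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999.

[18] M. Schölpple, F. Liu and I. Steinwart. Self-regularized learning methods. arXiv:2603.17160.

[19] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

[20] A. Taylor and F. Bach. Stochastic first-order methods: non-asymptotic and computer-aided analyses via potential functions. *COLT*, 2019.

[21] A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161, 2017.

[22] T. Wegel, G. Kur and P. Rebeschini. Sharp risk bounds for early-stopping in Gaussian linear regression. arXiv:2503.03426.

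[23] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6, 1968.
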